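# A Short Proof of the von Mises Expansion for Decorrelated Variable Importance

Claude

*Autonomous unpublished manuscript*

*Verdinelli and Wasserman introduced a measure of variable importance that is unaffected by dependence between covariates. Their main theorem gives its efficient influence function and a second order bound on the von Mises remainder, and is proved by two separate calculations. We obtain both conclusions from one application of the Pythagorean theorem, which gives the remainder exactly. Their paper states the bound in two forms. We prove the first. We show by example that the second lacks a term, and we prove it with that term restored.*

## 1. Introduction

A common way to measure the importance of a covariate $X$ is to ask how much worse $Y$ is predicted from the other covariates $Z$ alone. This quantity, called LOCO, can be small merely because $X$ and $Z$ are strongly dependent. Verdinelli and Wasserman (2021), henceforth VW, proposed evaluating it as if $X$ and $Z$ were independent.

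Let $U=(X,Z,Y)$ have law $P$ and let $\mu(x,z)=\mathbb E[Y\mid X=x,Z=z]$. Let $p$ be the density of $(X,Z)$ with respect to a $\sigma$-finite product measure $dx\,dz$, with marginals $p_X$ and $p_Z$. Put
$$
w=p_Xp_Z,\qquad r=\frac wp,\qquad \mu_0(z)=\int\mu(x,z)p_X(x)\,dx,\qquad \delta=\mu-\mu_0,
$$
with $0/0=0$. Integrals written without a differential are over $dx\,dz$. The decorrelated parameter is
$$
\psi_0=\int\delta^2w .
$$
Theorem 1 of VW asserts that its efficient influence function is
$$
\phi(U)=\int\delta^2(x,Z)p_X(x)\,dx+\int\delta^2(X,z)p_Z(z)\,dz+2r(X,Z)\,\delta(X,Z)\{Y-\mu(X,Z)\}-2\psi_0. \tag{1}
$$

Now let $(\bar\mu,\bar p)$ be another regression function and density. A bar marks a quantity computed from this pair, and $\Delta f=f-\bar f$. The theorem also asserts that the remainder $R$, defined by
$$
\psi_0=\bar\psi_0+\mathbb E[\bar\phi(U)]+R, \tag{2}
$$
is of second order.

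In this paper we derive both assertions from the equation
$$
\delta+\Delta\mu_0=\bar\delta+\Delta\mu, \tag{3}
$$
which holds because each side is $\mu-\bar\mu_0$. The two terms on the left are orthogonal in $L_2(w)$. Squaring (3) and integrating therefore expresses $R$ as four integrals, each containing a product of two errors. The Cauchy–Schwarz inequality then gives the bound on $R$ and, along a path through $P$, the influence function.

**Related Work.** The parameter and formula (1) are due to VW, and theirs is the only earlier proof we know of. It differentiates $w$, $\mu$ and $\mu_0$ formally in the direction of a point mass and assembles the results into (1). It then treats $R$ by a separate and longer rearrangement. Here the first calculation is not needed, and the second becomes the subtraction of two equations. Our comments concern the November 2021 version of VW; we have not compared it with the journal version.

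Formula (1) is quoted in Verdinelli and Wasserman (2023). Influence functions for related parameters appear in Wang, Zhou and Hooker (2025), for permutation importance, and in Zhang and Gao (2025), for independent factors.

Our tools are standard. Williamson et al. (2023) used the fact that an error in an optimal predictor has only a second order effect on its risk. Our Pythagorean step is the squared error case of this fact, under the weight $w$. Reading an influence function off a second order expansion is the method of Kennedy, Balakrishnan and Wasserman (2021, Lemma 2); see also Kennedy (2022, Section 3.2). The paths we use are those of van der Vaart (1998, Chapter 25), and Dette and Han (2026) use the same change of measure formula for a regression function when treating the Sobol' index. The proof below invokes no result from these works.

**Paper Outline.** Section 2 settles two issues with the statement of the theorem. Section 3 gives the theorem and the exact remainder, and Section 4 concludes. The proofs are in the appendix.

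## 2. Issues With the Statement

VW state their theorem twice. The version in their appendix says that $R=O(Q_1)$, and the version in their Section 3.2 says that $R=O(Q_2)$, where
$$
\begin{aligned}
Q_1&=\|\Delta p\|^2+\|\Delta\mu\|^2+\|\Delta p\|\,\|\Delta\mu\|,\\
Q_2&=\|\Delta p_X\|\,\|\Delta\delta\|+\|\Delta p_Z\|\,\|\Delta\delta\|+\|\Delta p_X\|\,\|\Delta p_Z\|+\|\Delta\delta\|^2 .
\end{aligned}
$$

### 2.1 Issue 1: Regularity Conditions

The model, the norm and the constants are left implicit in VW, so we fix them here. Write $\mathbb E_0[f]=\mathbb E[rf]$ for expectation under the decorrelated law. Our model consists of all laws that satisfy the following condition.

**(A)** We have $p>0$ wherever $w>0$. Also $\mathbb E|Y|<\infty$ and $\mathbb E_0[Y^2]<\infty$.

The first requirement makes $\psi_0$ identifiable. By Jensen's inequality, the last puts $\mu$, $\mu_0$ and $\delta$ in $L_2(w)$.

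As usual in a nonparametric model, we take the paths $dP_t=(1+ts)\,dP$, where the score $s$ is bounded and has mean zero. These scores are dense among the mean zero functions in $L_2(P)$. The efficient influence function is the mean zero function $g\in L_2(P)$ such that $\frac{d}{dt}\psi_0(P_t)|_{t=0}=\mathbb E[gs]$ for every such $s$.

For the bounds on $R$, and only for those, we let $\|\cdot\|$ be the norm of $L_2(dx\,dz)$ and assume the following.

**(B)** The measures $dx$ and $dz$ have total mass one, the norms $\|\mu\|$ and $\|\bar\mu\|$ are finite, and $\bar p>0$ wherever $\bar w>0$. The functions $p_X$, $p_Z$, $\bar p_X$, $\bar p_Z$, $\bar r$ and $|\bar\delta|$ are at most $M$.

On a bounded domain one can use normalized Lebesgue measure. Other dominating probability measures are allowed, and the choice does not affect $\psi_0$, $\phi$ or $R$.

The bounded functions in (B) are the coefficients that multiply the errors in $R$. The last step of VW's proof also treats such coefficients as constants, and some condition of this kind is necessary. For example, let $\mu=\bar\mu=cx$ and $\bar p_Z=p_Z$, and let $\bar p_X$ miss the mean of $X$ by $m\neq0$. Lemma 3 below gives $R=-c^2m^2$, whereas $Q_1$ does not depend on $c$.

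### 2.2 Issue 2: A Missing Term

The bound $R=O(Q_2)$ is false, even for smooth and bounded $\bar\mu$ and $\bar p$. Let $dx$ and $dz$ be the uniform distribution on $[-1,1]$ and let $p\equiv1$. Let $Y=X+\epsilon$, where $\epsilon\sim N(0,1)$ is independent of $(X,Z)$. For $0<a\le1/2$ take
$$
\bar p(x,z)=1+axz,\qquad \bar\mu(x,z)=x+az .
$$
Conditions (A) and (B) hold with $M=2$. Both marginals of $\bar p$ are correct and $\bar\delta=x=\delta$. Hence $Q_2=0$ and $\bar\psi_0=\psi_0=1/3$. However,
$$
\bar\phi(U)=X^2-\frac13+\frac{2X(\epsilon-aZ)}{1+aXZ}.
$$
Since $\mathbb E[XZ]=0$ and $\mathbb E[X^2Z^2]=1/9$, we get
$$
R=2a\,\mathbb E\left[\frac{XZ}{1+aXZ}\right]=-2a^2\,\mathbb E\left[\frac{X^2Z^2}{1+aXZ}\right]\le-\frac{4a^2}{27}.
$$
With $a=n^{-1/8}/2$ we have $\sqrt n\,R\to-\infty$. Thus rates for $p_X$, $p_Z$ and $\delta$ alone cannot give $\sqrt n\,R=o_P(1)$, whatever norm is used.

The missing term is
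$$
S=-2\int\bar r\,\bar\delta\,\Delta\mu\,\Delta p .
$$
A cross term of this type appears partway through VW's calculation but is absent from the later displays. It is covered by $Q_1$ and not by $Q_2$.

## 3. The Expansion

Parts (i) and (ii) below are the theorem as stated in VW's appendix. Part (iii) is the version in their main text, with $S$ restored.

**Theorem 1.** *Let $P$ satisfy (A), and let $C$ denote a constant that depends only on $M$.*

*(i) The function $\phi$ in (1) has mean zero, and $\psi_0(P_t)=\psi_0(P)+t\,\mathbb E[\phi s]+O(t^2)$ for every bounded mean zero score $s$. Hence $\phi$ is the efficient influence function if it has finite variance, and otherwise none exists.*

*(ii) Under (B), the remainder in (2) satisfies $|R|\le CQ_1$.*

*(iii) Under (B), we have $|R-S|\le CQ_2$ and $|S|\le C\|\Delta p\|\,\|\Delta\mu\|$.*

The rate conditions follow at once from (ii) and (iii).

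**Corollary 2.** *Let $(\bar\mu,\bar p)$ be estimators that satisfy (B) with a fixed $M$.*

*(a) If $\|\Delta p\|$ and $\|\Delta\mu\|$ are $o_P(n^{-1/4})$, then $\sqrt n\,R=o_P(1)$.*

*(b) If $\|\Delta p_X\|$, $\|\Delta p_Z\|$ and $\|\Delta\delta\|$ are $o_P(n^{-1/4})$, then $\sqrt n\,R=o_P(1)$ if and only if $\sqrt n\,S=o_P(1)$. The latter holds when $\|\Delta p\|\,\|\Delta\mu\|=o_P(n^{-1/2})$.*

All three parts of the theorem come from one identity, which needs no boundedness.

**Lemma 3.** *Let $P$ satisfy (A). Suppose that $\bar\mu,\bar\mu_0\in L_2(w)$ and that each of the four terms of $\bar\phi$ is $P$-integrable. Then*
$$
R=\int(\Delta\mu)^2w-\int(\Delta\mu_0)^2w+\int\bar\delta^2\,\Delta p_X\,\Delta p_Z+2\int\bar\delta\,\Delta\mu\,(w-\bar rp). \tag{4}
$$

**Remark:** *The proof of the lemma uses no relation among the barred quantities except $\bar\delta=\bar\mu-\bar\mu_0$ and $\bar\psi_0=\int\bar\delta^2\bar p_X\bar p_Z$. So (4) still holds when $\mu$, $\mu_0$, $p_X$, $p_Z$ and $r$ are estimated separately. Its last term equals $2\,\mathbb E[\bar\delta\,\Delta\mu\,\Delta r]$, the product of a regression error and a weight error that is familiar from doubly robust estimation.*

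## 4. Conclusion

The parameter $\psi_0$ is the squared distance in $L_2(w)$ from $\mu$ to the functions of $z$ alone. Measuring that distance to $\bar\mu_0$ instead of the projection $\mu_0$ adds exactly $\int(\Delta\mu_0)^2w$. This fact yields the remainder, and the remainder yields the influence function. VW's formula for $\phi$ and the bound in their appendix are correct. The bound in their main text is correct for $R-S$ but not for $R$.

## 5. Appendix

### 5.1 Proofs

**Lemma 3.** *The remainder is given by (4).*

**Proof.** Square (3) and integrate against $w$. The cross term on the left vanishes, because $\Delta\mu_0$ depends only on $z$ and $\int\delta\,p_X\,dx=0$. Thus
$$
\psi_0+\int(\Delta\mu_0)^2w=\int\bar\delta^2w+2\int\bar\delta\,\Delta\mu\,w+\int(\Delta\mu)^2w .
$$
Taking the mean of $\bar\phi$ term by term, with $\mathbb E[Y-\bar\mu\mid X,Z]=\Delta\mu$, gives
$$
\bar\psi_0+\mathbb E[\bar\phi]=\int\bar\delta^2\,(\bar p_Xp_Z+p_X\bar p_Z-\bar p_X\bar p_Z)+2\int\bar\delta\,\Delta\mu\,\bar rp .
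$$
The expression in parentheses is $w-\Delta p_X\Delta p_Z$. Subtracting the second equation from the first gives (4). $\Box$

**Theorem 1.** *The efficient influence function is $\phi$. Under (B), $R=O(Q_1)$ and $R=S+O(Q_2)$.*

**Proof.** Two factors in (4) need to be written in terms of errors in $\mu$ and $p$. Since $\int\bar\delta\,\bar p_X\,dx=0$ and $\bar r\bar p=\bar w$, we have
$$
\Delta\mu_0=\int(p_X\,\Delta\mu+\bar\delta\,\Delta p_X)\,dx,\qquad w-\bar rp=\Delta w-\bar r\,\Delta p, \tag{5}
$$
where $\Delta w=p_Z\,\Delta p_X+\bar p_X\,\Delta p_Z$. The first formula is (3) integrated against $p_X$.

*Part (i).* We put the bar on the law at which we differentiate. Let $\bar P$ satisfy (A), with regression function $\bar\mu$ and covariate density $\bar p$. Let $dP=(1+ts)\,d\bar P$, where $\bar{\mathbb E}[s]=0$. We may assume that $|s|\le1$ and $|t|\le1/2$. Then
$$
|\Delta p|\le|t|\,\bar p,\qquad|\Delta p_X|\le|t|\,\bar p_X,\qquad|\Delta p_Z|\le|t|\,\bar p_Z. \tag{6}
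$$
In particular $w\le3\bar w$ and $r\le6\bar r$. Since also $P\le2\bar P$, the law $P$ satisfies (A).

The four terms of $\bar\phi$ are $\bar P$-integrable, the third by Cauchy–Schwarz under $\bar{\mathbb E}_0$. Their means are $\bar\psi_0$, $\bar\psi_0$, $0$ and $-2\bar\psi_0$. Hence $\bar{\mathbb E}[\bar\phi]=0$, Lemma 3 applies, and (2) reads
$$
\psi_0(P)=\psi_0(\bar P)+t\,\bar{\mathbb E}[\bar\phi s]+R .
$$

It remains to show that $R=O(t^2)$. Let $\|\cdot\|_0$ be the norm of $L_2(\bar w)$. Bayes' rule gives
$$
\Delta\mu=\frac{t\,\bar{\mathbb E}[(Y-\bar\mu)s\mid x,z]}{1+t\,\bar{\mathbb E}[s\mid x,z]},\qquad\text{so}\qquad\|\Delta\mu\|_0^2\le4t^2\,\bar{\mathbb E}_0[Y^2].
$$
By (5), (6) and Jensen's inequality,
$$
\|\Delta\mu_0\|_0\le2\|\Delta\mu\|_0+|t|\,\|\bar\delta\|_0,\qquad|\Delta p_X\Delta p_Z|\le t^2\bar w,\qquad|w-\bar rp|\le4|t|\,\bar w .
$$
So each term of (4) is $O(t^2)$, the last by Cauchy–Schwarz.

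Finally, an integrable mean zero function is determined by its inner products with the bounded mean zero scores. So no function other than $\bar\phi$ can be the efficient influence function at $\bar P$.

*Part (ii).* Under (B), both $\bar\mu$ and $\bar\mu_0=\bar\mu-\bar\delta$ lie in $L_2(w)$. The third term of $\bar\phi$ is at most $2M^2(|Y|+M+|\bar\mu_0(Z)|)$ in absolute value, and the others are bounded. So Lemma 3 applies.

Jensen's inequality gives $\|\Delta p_X\|\le\|\Delta p\|$ and $\|\Delta p_Z\|\le\|\Delta p\|$. Then (5) gives
$$
\|\Delta\mu_0\|\le M(\|\Delta\mu\|+\|\Delta p\|),\qquad\|w-\bar rp\|\le3M\|\Delta p\| .
$$
Bounding the four terms of (4) in turn, we get
$$
|R|\le M^2\|\Delta\mu\|^2+M^3(\|\Delta\mu\|+\|\Delta p\|)^2+M^2\|\Delta p\|^2+6M^2\|\Delta\mu\|\,\|\Delta p\|\le CQ_1 .
$$

*Part (iii).* By (5), the last term of (4) is $S+2\int\bar\delta\,\Delta\mu\,\Delta w$. Substitute $\Delta\mu=\Delta\delta+\Delta\mu_0$ in the resulting formula for $R-S$. The terms that contain $\Delta\mu_0$ add up to
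$$
2\int\Delta\mu_0\,(w\,\Delta\delta+\bar\delta\,\Delta w)=2\int\Delta\mu_0\,(\delta w-\bar\delta\bar w)=0,
$$
since $\delta w$ and $\bar\delta\bar w$ both integrate to zero over $x$. What is left is
$$
R-S=\int(\Delta\delta)^2w+\int\bar\delta^2\,\Delta p_X\,\Delta p_Z+2\int\bar\delta\,\Delta\delta\,(p_Z\,\Delta p_X+\bar p_X\,\Delta p_Z).
$$
Cauchy–Schwarz now gives $|R-S|\le2M^2Q_2$ and $|S|\le2M^2\|\Delta p\|\,\|\Delta\mu\|$. $\Box$

## References

Dette, H. and Han, F. (2026). Efficient estimation of measures of functional dependence. arXiv:2610.25421.

Kennedy, E. H. (2022). Semiparametric doubly robust targeted double machine learning: a review. arXiv:2203.06469.

Kennedy, E. H., Balakrishnan, S. and Wasserman, L. (2021). Semiparametric counterfactual density estimation. arXiv:2102.12034.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Verdinelli, I. and Wasserman, L. (2021). Decorrelated variable importance. arXiv:2111.10853. Journal version: *Journal of Machine Learning Research* **25**(7), 1–27 (2024).

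Verdinelli, I. and Wasserman, L. (2023). Feature importance: a closer look at Shapley values and LOCO. arXiv:2303.05981.

Wang, X., Zhou, Y. and Hooker, G. (2025). Targeted learning for variable importance. *Conference on Uncertainty in Artificial Intelligence*. arXiv:2411.02221.

Williamson, B. D., Gilbert, P. B., Simon, N. R. and Carone, M. (2023). A general framework for inference on algorithm-agnostic variable importance. *Journal of the American Statistical Association* **118**. arXiv:2004.03683.

Zhang, W. and Gao, Z. (2025). Estimation and inference for causal explainability. arXiv:2512.20219.
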